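# Double Robustness under Covariate Dependent Censoring in Semi-Competing Risks Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Wang and Xu (2026) showed that augmented inverse probability of censoring weighting (AIPCW) is doubly robust for semi-competing risks data, both alone and combined with treatment weighting. We prove both results by one short argument. The observed data estimating function differs from the full data one by an integral $\int D\,dW$, where the residual $D$ and the inverse weight $W$ are independent given the covariates. A correct event time model makes $D$ have mean zero. Correct treatment and censoring models make $W$ have constant mean. In either case the integral has mean zero. The proof needs only the product rule and Fubini's theorem.

**Keywords**: AIPCW; Fubini's theorem; inverse weight process; monotone coarsening.

## 1 Introduction

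In semi-competing risks data, death ends the observation of a non-terminal event such as disease onset, while disease onset leaves death observable (Fine et al., 2001). In an observational cohort, both treatment and dropout may also depend on covariates. Qin, Wang and Xu (2026), hereafter QWX, correct a general full data estimating function for both. Their main result, stated as their Lemmas 1 and 2, is that the corrected function keeps its expectation if either of two sets of nuisance models is correct.

For censoring, such corrections go back to Robins and Rotnitzky (1992); see also Rotnitzky and Robins (2005). A standard tool is the Robins–Rotnitzky identity, which writes the inverse weight as one minus a censoring martingale integral and thereby puts the estimating function in residual form. Versions appear in Tsiatis (2006, Lemma 10.4), Luo and Xu (2022, Lemma 1) and Mao (2026, equation A2). Rubin and van der Laan (2007) proved double robustness for a univariate outcome. Sandqvist (2026) proved it for square integrable outcomes under coarsening at random, by expressing the bias through the product of a regression error and a hazard error.

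For confounding, a second augmentation is usually combined with the first (van der Laan and Robins, 2003; Wang et al., 2025). Maltzahn et al. (2026) do this for multistate processes and obtain a remainder with three terms. Ying (2022) gives a doubly robust formula for general continuous time treatments, as a limit of sums involving a weight process, under regularity conditions such as boundedness.

QWX use the residual form when the event time model is correct. When the censoring model is correct, they handle the weighted term separately, introduce a second martingale, enlarge its filtration and check predictability. They then obtain the causal result by composing with Lemma 1.9 of van der Laan and Robins (2003). The shortest argument we can assemble from the literature above has three parts: the residual form, a martingale or product bias calculation, and a further step for treatment.

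We keep the residual form, but write it as an integral against the weight itself. This removes the other two parts. First, the integrand and integrator are then conditionally independent, and the two hypotheses say that one has mean zero or the other has constant mean. No martingale property or bias formula is needed. Second, treatment becomes a jump of the weight at time zero, so both lemmas have the same proof.

The ingredients are not new. Besides the work above, we borrow the view of the untreated as coarsened at the outset, found in Bai et al. (2013) and in the supplement of QWX. Our contribution is the shorter argument.

Sections 2 and 3 state the two results and the identity behind them. Section 4 treats the transition rates, and Section 5 gives some remarks. The complete proof is in the Supplementary Material at the end of this paper.

## 2 AIPCW<sup>sc</sup> via the inverse weight process

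### 2.1 Notations and assumptions

Write $T_1$ and $T_2$ for the non-terminal and terminal event times, with $T_1=\infty$ if the terminal event comes first. Write $C>0$ for the censoring time and $Z$ for the covariates. Put $T=\min(T_1,T_2)$, $X_2=\min(T_2,C)$ and $\delta_2=\mathbb 1(T_2\le C)$.

The nuisance parameters are the law $F$ of $(T_1,T_2)$ and the survival function $S_c$ of $C$, both given $Z$. A superscript $o$ marks true values; the others are working values. We often suppress $Z$. With $d\Lambda_c(r)=-dS_c(r)/S_c(r-)$, let

$$
M_c(r)=\mathbb 1(X_2\le r,\ \delta_2=0)-\int_{(0,r]}\mathbb 1(X_2\ge s)\,d\Lambda_c(s).
$$

Fix $t$ and $\theta$, and let $U=U^c(t;\theta)$ be an estimating function of $(T_1,T_2,Z)$. Let $T^u\in[0,T_2]$ be the follow-up time at which its value becomes known, also a function of $(T_1,T_2,Z)$. Put $X^u=\min(T^u,C)$ and

$$
L(r)=E_F(U\mid T^u\ge r,Z),
$$

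with $L(r)=0$ if the conditioning event is null under $F$. The assumptions are those of QWX.

**Assumption A.** The equation $E\{U^c(t;\theta)\}=0$ has the unique solution $\theta^o$.

**Assumption B.**

1. $C\perp\!\!\!\perp(T_1,T_2)\mid Z$.
2. At the maximum follow-up time $\tau$, both $P(C>\tau\mid Z)$ and $P(T>\tau\mid Z)$ exceed some $\epsilon>0$ almost surely.

We also spell out three conventions that are part of the setting of QWX or implicit in their proof.

- **(i)** The true censoring time has a conditional hazard function, so $P(C=T_2\le\tau)=0$. Also $T^u\le\tau$.
- **(ii)** The working weights are finite: $S_c(0)=1$, $S_c(\tau)>0$, and in Section 3, $0<\pi<1$. The working $S_c$ may have jumps.
- **(iii)** The quantities being compared exist: $L$ is finite, the integral defining the estimating function converges absolutely almost surely, and the full data and observed data estimating functions are integrable.

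### 2.2 Censoring as a weight process

The AIPCW<sup>sc</sup> estimating function of QWX is

$$
\Psi=\frac{\mathbb 1(T^u<C)\,U}{S_c(X^u)}+\int_{(0,X^u]}\frac{L(r)}{S_c(r)}\,dM_c(r). \tag{1}
$$

Define a weight process and a residual process on $[0,\tau]$ by

$$
W(r)=\frac{\mathbb 1(C>r)}{S_c(r)},\qquad D(r)=\mathbb 1(r\le T^u)\{U-L(r)\},
$$

with $W(0-)=1$. The proof rests on the pathwise identity

$$
\Psi-U=\int_{[0,\tau]}D(r)\,dW(r). \tag{2}
$$

Given $Z$, the integrand involves only the event times and the integrator involves only the censoring time.

**Lemma 1** (QWX, Lemma 1). *Let Assumption B hold. If $F=F^o$ or $S_c=S_c^o$, then $E(\Psi)=E\{U^c(t;\theta)\}$ for every $\theta$. If Assumption A also holds, $\theta^o$ is the only solution of $E(\Psi)=0$.*

## 3 Causal-AIPCW<sup>sc</sup>

Let $A\in\{0,1\}$ be the treatment, with potential times $(T_1^a,T_2^a,C^a)$, and fix $a\in\{0,1\}$. Let $\pi(Z)$ be the working propensity score and put

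$$
\pi_a=\pi(Z)^a\{1-\pi(Z)\}^{1-a},\qquad \omega=\frac{\mathbb 1(A=a)}{\pi_a}.
$$

Now $U=U^f(t;\theta^a)$ is a function of $(T_1^a,T_2^a,Z)$, and $F$, $S_c$ and $L$ condition on $A=a$ as well as $Z$.

**Assumption C.** The equation $E\{U^f(t;\theta^a)\}=0$ has the unique solution $\theta^{a,o}$.

**Assumption D.** For $a=0,1$:

1. Subjects do not interfere with one another, and each treatment has a single version.
2. $(T_1,T_2,C)=(T_1^a,T_2^a,C^a)$ on $\{A=a\}$.
3. $(T_1^a,T_2^a,C^a)\perp\!\!\!\perp A\mid Z$.
4. $P(A=a\mid Z)$, $P(C>\tau\mid A,Z)$ and $P(T>\tau\mid A,Z)$ exceed some $\epsilon>0$ almost surely.
5. $(T_1^a,T_2^a)\perp\!\!\!\perp C^a\mid Z$.

The causal-AIPCW<sup>sc</sup> estimating function of QWX is

$$
\Psi^a=\frac{\omega\,\mathbb 1(T^u<C)\,U}{S_c(X^u)}+(1-\omega)L(0)+\omega\int_{(0,X^u]}\frac{L(r)}{S_c(r)}\,dM_c(r). \tag{3}
$$

Identity (2) holds for $\Psi^a$ as well, once the weight is taken to be

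$$
W(r)=\frac{\omega\,\mathbb 1(C^a>r)}{S_c(r)}\quad(0\le r\le\tau),\qquad W(0-)=1. \tag{4}
$$

The middle term of (3) comes from the jump of $W$ at zero.

**Lemma 2** (QWX, Lemma 2). *Let Assumption D hold and let $a\in\{0,1\}$. If $F=F^o$ or $(\pi,S_c)=(\pi^o,S_c^o)$, then $E(\Psi^a)=E\{U^f(t;\theta^a)\}$ for every $\theta^a$. If Assumption C also holds, $\theta^{a,o}$ is the only solution of $E(\Psi^a)=0$.*

## 4 Estimating functions for the transition rates

For the cumulative transition rates, QWX take $U$ to be an increment

$$
m(dt)=dN(t)-Y(t)\,d\Lambda(t)
$$

rather than a random variable. Here $N$ counts the transition under treatment $a$, $Y$ is its at-risk indicator, and $\Lambda$ is a candidate cumulative rate with $\Lambda(\tau)<\infty$. The same proof covers this reading.

Let $T^*=\min(T_1^a,T_2^a)$ for the two transitions out of the initial state, and $T^*=T_2^a$ for the third. Then $T^u=\min(T^*,t)$. The signed measure $m$ is carried by $[0,T^*]$ and has total variation at most $1+\Lambda(\tau)$ on $[0,\tau]$. By formula (6) in the proof, (3) is the measure

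$$
\Psi^a(dt)=W(t)\,m(dt)-\int_{[0,t]}\mathbb 1(r\le T^*)\,E_F\{m(dt)\mid T^*\ge r,A=a,Z\}\,dW(r).
$$

Substitute $W(t)=1+\int_{[0,t]}dW$ and integrate over $t\in[0,s]$, where $s\le\tau$. This gives $\Psi^a([0,s])-m([0,s])=\int D\,dW$, with

$$
D(r)=\mathbb 1\{r\le\min(T^*,s)\}\Big[m([r,s])-E_F\{m([r,s])\mid T^*\ge r,A=a,Z\}\Big].
$$

This $D$ is a bounded function of $(T_1^a,T_2^a,Z)$, and it has conditional mean zero given $Z$ when $F=F^o$. Cases a) and b) of the proof therefore apply. Under either condition of Lemma 2, $E\{\Psi^a([0,s])\}=E\{m([0,s])\}$ whenever $\Psi^a([0,s])$ is integrable.

## 5 Discussion

The proof uses neither the uniform bound $\epsilon$, nor the positivity condition on $T$, nor second moments. It also allows step function estimates of $S_c$, such as those from Cox regression or random survival forests.

Although we do not need the product bias formula, it follows from (2). For bounded $U$, averaging over both factors at once gives

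$$
E(\Psi^a-U\mid Z)=\int_{[0,\tau]}P(T^u\ge r\mid Z)\,\{L^o(r)-L(r)\}\,d\rho(r),
$$

where $\rho(r)=\pi_a^oS_c^o(r)/\{\pi_aS_c(r)\}$ and $\rho(0-)=1$. This is a formula of the type in Sandqvist (2026, Theorem 2.1), with the treatment error appearing as the atom at zero.

The argument relies on independence given baseline covariates, which is what QWX assume. Censoring that depends on the evolving history, as allowed by Sandqvist (2026) and Maltzahn et al. (2026), is outside its scope. So are the asymptotic normality and efficiency of the resulting estimators.

## Supplementary Material

### Identifiability and double robustness proof

*Proof of Lemmas 1 and 2.* We prove Lemma 2. Setting $A\equiv a$ and $\omega\equiv1$ throughout gives Lemma 1.

Condition on $Z$. The factual times enter (3) only on $\{A=a\}$, so by D2 we may replace them by the potential times, whose superscript we drop. By D3 and D5, $(T_1,T_2)$, $C$ and $A$ are then independent. By D2 and D3, $(T_1,T_2)$ has law $F^o$ and $C$ has survival function $S_c^o$.

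**The identity.** The weight (4) jumps by $\omega-1$ at zero. For $r>0$, the product rule and $d(1/S_c)=d\Lambda_c/S_c$ give

$$
dW(r)=\frac{\omega\{\mathbb 1(C\ge r)\,d\Lambda_c(r)-d\mathbb 1(C\le r)\}}{S_c(r)}. \tag{5}
$$

This vanishes after $C$. On $(0,X^u]$ it equals $-\omega\,dM_c/S_c$ almost surely, because $T^u\le T_2$ and ties are excluded by (i). So (3) reads

$$
\Psi^a=U\,W(T^u)-\int_{[0,T^u]}L\,dW. \tag{6}
$$

Substituting $W(T^u)=1+\int_{[0,T^u]}dW$ gives $\Psi^a-U=\int_{[0,\tau]}D\,dW$.

**Its mean.** The process $D$ is a function of $(T_1,T_2)$, and $W$ is a function of the independent pair $(A,C)$. Since $\Psi^a-U$ is integrable, we may hold either pair fixed and average over the other first.

a) Suppose $F=F^o$. Then $E\{D(r)\}=0$ for every $r$, by the definition of $L$. Holding $(A,C)$ fixed,

$$
E\int D\,dW=\int E(D)\,dW=0.
$$

Fubini's theorem applies because $E|D(r)|\le2E|U|$ and $W$ has finite variation.

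b) Suppose $(\pi,S_c)=(\pi^o,S_c^o)$. Then $E\{W(r)\}=P(A=a,C>r)/\{\pi_aS_c(r)\}=1=W(0-)$ for every $r$. Holding $(T_1,T_2)$ fixed,

$$
E\int D\,dW=\int D\,dE(W)=0.
$$

Fubini's theorem applies because $E|dW|\le2\,d\Lambda_c/S_c$ on $(0,\tau]$ by (5), and $\int_{(0,T^u]}|L|\,d\Lambda_c/S_c<\infty$ almost surely. The latter is convention (iii) on the event $\{A=a,C>\tau\}$, which has positive probability and is independent of $(T_1,T_2)$.

In both cases, averaging over the fixed pair and then over $Z$ gives $E(\Psi^a)=E(U)$ for every $\theta^a$. The two sides therefore have the same zeros, and Assumption C (Assumption A for Lemma 1) gives uniqueness. ∎
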